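\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{The Price of a Regularizer:\\
Oracle Complexity of Stochastic Splitting under Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inclusion $0\in\sum_iA_i(z)+B(z)$ when the monotone Lipschitz
operator $B$ is available through unbiased samples of variance at most
$N_1+N_2\|B(z)\|^2$. Without regularizers, purely multiplicative noise ($N_1=0$)
allows residual $\eps$ to be reached with $\Theta(1/\eps)$ samples. We show that
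in high dimension a single sign constraint raises this to $\Theta(1/\eps^2)$, even
when the noise vanishes at the solution. The same constraint rules out Nesterov
acceleration under the strong growth condition, and bounded regret in games with
multiplicative noise. We then consider any fixed collection of regularizers acting
on a block of the variables, with arbitrarily many unregularized variables. When
$B$ vanishes at the solution, we determine the sample complexity up to a factor
$\log^3(1/\eps)$. It is governed by one modulus of the regularizers, and every
exponent between $1$ and $2$ occurs. The upper bound is attained by a fully split
method that caps the sum of the dual variables and does not need to know the
modulus.
\end{abstract}

\section{Introduction}

Many min-max formulations in machine learning combine a sampled loss with several
constraints and regularizers. In the convex-concave case they lead to the monotone
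inclusion
\begin{equation}\label{mono}
\text{find } z\in\R^d \text{ such that } 0\in\sum_{i=1}^nA_i(z)+B(z),
\end{equation}
with each $A_i$ maximal monotone and $B$ monotone and $L$-Lipschitz. Johnstone,
Eckstein, Flynn and Yoo~\cite{sps} introduced stochastic projective splitting
(SPS) for this problem. SPS uses one resolvent of each $A_i$ per iteration, along
with unbiased samples of $B$ whose error $e$ satisfies
\begin{equation}\label{noise}
\E\|e\|^2\le N_1+N_2\|B(z)\|^2 .
\end{equation}
They proved an $O(K^{-1/4})$ rate for the squared residual after $K$ iterations,
and asked for a tight lower bound for first-order splitting methods.

The additive part $N_1$ of~\eqref{noise} is now understood up to logarithms: it
costs about $N_1/\eps^2$ samples, with or without regularizers
\cite{foster,rain,ala,jlz,leekim}. The multiplicative part $N_2$ is usually
regarded as harmless. In unconstrained problems it is compatible with Nesterov
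acceleration~\cite{vbs} and with bounded regret in games~\cite{hacm}. Regularizers
spoil this in an obvious way when $B(z^*)\ne0$, because noise then persists at the
solution $z^*$. It is natural to expect that this is the only obstruction, so that
the fast rates return whenever $B(z^*)=0$. We show that there is a second
obstruction, and we measure it.

\paragraph{Contributions}
Let $D$ bound the size of a primal-dual solution, and put $\kappa=LD/\eps$ and
$G=\|B(z^*)\|$. We attach to the regularizers a modulus $\omega(\eps)\in[0,LD]$.
It measures how much their total force can change while the work done stays below
$\eps D$.

Theorem~\ref{upper} gives a fully split method that reaches residual $\eps$, with
probability at least $3/4$, using
\begin{equation}\label{bound}
O\Big((1+N_2)\kappa+
\frac{N_1+N_2G^2+N_2\,\omega(\eps)^2}{\eps^2}\,\log^3(2\kappa)\Big)
\end{equation}
samples. Theorem~\ref{lower} shows that, apart from the logarithm, these terms are
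necessary for \emph{every} fixed collection of regularizers. It assumes that the
problem may also have many unregularized variables, and for the term containing
$\omega$ it assumes $G=0$. If $G>0$ is fixed, the order is $\eps^{-2}$ up to
logarithms whatever $\omega$ is. So in this dimension-free setting the question
of~\cite{sps} is answered, up to logarithms, for the full noise
model~\eqref{noise}. To our knowledge, \eqref{bound} is also the first bound that
can fall below $\eps^{-2}$ for regularized, merely monotone problems in this model.

Theorem~\ref{one} specializes to the single constraint $z_1\le0$, with no noise at
the solution, and has no logarithmic gaps. In high dimension the constraint changes
the complexity of monotone problems from $\kappa$ to $\kappa^2$. It makes plain
projected SGD optimal for smooth convex minimization under strong growth. It also
forces regret of order at least $\sqrt T$ over $T$ rounds of a zero-sum game.

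\section{Background on Inclusions and Oracles}

\paragraph{Fundamentals}
We use the following standard facts~\cite{bc}. If $A$ is maximal monotone, its
resolvent $J_A=(I+A)^{-1}$ is everywhere defined and nonexpansive. For $\lambda>0$,
the Yosida approximation $\lambda(I-J_{A/\lambda})$ is monotone and
$\lambda$-Lipschitz, and its norm at $c$ is at most that of any element of $A(c)$.
Adding an everywhere defined, continuous monotone map preserves maximal
monotonicity.

\paragraph{Solutions and certificates}
We take $n\ge1$; the unregularized problem is the case $A_1=0$. Put
$\ell=L/\sqrt n$. We assume throughout that there is a \emph{primal-dual solution}
$(z^*,w_1^*,\dots,w_n^*)$ with
\begin{equation}\label{sol}
w_i^*\in A_i(z^*),\qquad B(z^*)+\sum_iw_i^*=0,\qquad
\|z^*\|^2+\ell^{-2}\sum_i\|w_i^*\|^2\le D^2 .
\end{equation}
A \emph{certificate} is a point $z$ together with pairs $(x_i,y_i)$ satisfying
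$y_i\in A_i(x_i)$. It is an \emph{$\eps$-certificate} if
\begin{equation}\label{cert}
R:=\ell^2\sum_i\|z-x_i\|^2+\Big\|B(z)+\sum_iy_i\Big\|^2\le\eps^2
\quad\text{and}\quad \sum_i\|y_i\|^2\le16\ell^2D^2 .
\end{equation}
The quantity $R$ is the approximation residual of~\cite{sps}, with a weight that
makes it dimensionally consistent. The second condition excludes certificates that
rely on cancellation between huge multipliers.

\paragraph{Noise assumptions}
A call at $z$ returns $B(z)+e$. Conditionally on the past, $e$ has mean zero and
satisfies~\eqref{noise}, with $N_2>0$. Each call draws a fresh sample, which cannot
be reused at another point. Methods may be randomized and may query any point,
feasible or not. They know $L,D,N_1,N_2$ and $\eps$. Unless stated otherwise, the
constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{The Primal-Dual Framework}

\paragraph{The product space}
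We use a scaled form of the reformulation in~\cite{bac,cp}. For
$q=(z,s_1,\dots,s_n)$ let
\[
\sA(q)=\{0\}\times\prod_i\ell A_i^{-1}(\ell s_i),\qquad
\sB(q)=\Big(B(z)+\ell\sum_is_i,\,-\ell z,\dots,-\ell z\Big),\qquad
\sT=\sA+\sB .
\]
The map $q\mapsto\ell\sum_is_i$ has norm $L$. Hence $\sB$ is monotone and
$2L$-Lipschitz, and $\sT$ is maximal monotone. Elements $\zeta\in\sT(q)$ correspond
to certificates with $y_i=\ell s_i$, and then $\|\zeta\|^2=R$. The point
$q^*=(z^*,w^*/\ell)$ is a zero of $\sT$ with $\|q^*\|\le D$.

\paragraph{The force at approximate solutions}
Define
\[
\beta(\eps)=\sup\Big\{\Big\|\ell\sum_is_i\Big\| \;:\;
\|q-q^*\|\le2D,\ \dist(0,\sT(q))\le\eps\Big\}\le 3LD .
\]
Up to an error of $\eps$, this is the largest value of $\|B(z)\|$ over nearby
approximate solutions.

\paragraph{The modulus}
The quantity $\beta$ depends on $B$. To remove this dependence, take the resolvent
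step of projective splitting at the optimal dual variables, with stepsize
$\tau=\eps/(\ell^2D)$:
\[
Y(z)=\frac1\tau\sum_i\big(z-J_{\tau A_i}(z+\tau w_i^*)\big).
\]
The map $Y$ is monotone and Lipschitz, and $Y(z^*)=0$. We define
\begin{equation}\label{modulus}
\omega(\eps)=\max\big\{\|Y(z)\| \;:\;
\|z-z^*\|\le D,\ \ip{Y(z)}{z-z^*}\le\eps D\big\}.
\end{equation}
A point satisfying the two conditions in~\eqref{modulus} is called
\emph{admissible}.

\begin{lemma}\label{lemmod}
We have $\omega(\eps)\le LD$ and $\beta(\eps)\le G+7\omega(\eps)+7\eps$.
\end{lemma}

\section{Proposed Method}

The usual way to control~\eqref{noise} is the estimate
$\|B(z)\|\le G+L\|z-z^*\|$. It replaces the variance by a quantity of order
$N_2L^2D^2$, and so cannot exploit a small modulus. We use instead
\[
\|B(z)\|\le\Big\|B(z)+\ell\sum_is_i\Big\|+\Big\|\ell\sum_is_i\Big\| .
\]
The first term is part of the residual, and noise proportional to it is absorbed by
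the progress of a step. We bound the second term by keeping the iterates in
\[
K_W=\Big\{q:\Big\|\ell\sum_is_i\Big\|\le W\Big\}.
\]
To project onto $K_W$, compute $w=\ell\sum_is_i$ and its projection $w'$ onto the
ball of radius $W$, then subtract $(w-w')/(n\ell)$ from each $s_i$.

\paragraph{One step}
Let $\eta=1/(16L)$. Write $\widehat\sB$ for $\sB$ with $B$ replaced by the mean of
$b$ fresh samples. Given an anchor $c$ and a weight $\lambda$, the operation
$\mathrm{Step}(q,c,\lambda,W,b)$ computes
\begin{equation}\label{step}
\begin{aligned}
g&=\widehat\sB(q)+\lambda(q-c), &\qquad \bar q&=J_{\eta\sA}(q-\eta g),\\
\bar g&=\widehat\sB(\bar q)+\lambda(\bar q-c), &
q^+&=\proj_{K_W}\big(\bar q-\eta(\bar g-g)\big),
\end{aligned}
\end{equation}
and returns $q^+$. This is a stochastic version of Tseng's step~\cite{tseng}, and
it splits fully. The resolvent leaves the first block of $q-\eta g$ unchanged,
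giving $\bar z$. It sends the $i$th dual block $t_i$ to
$\bar s_i=t_i-\eta\ell x_i$, where $x_i=J_{A_i/(\eta\ell^2)}(t_i/(\eta\ell))$.
Each step therefore produces the certificate $(\bar z,(x_i,\ell\bar s_i)_i)$.

\paragraph{Stepsize and batch choices}
Set $\delta=\eps/100$ and $H=\lceil\log_2(100\kappa)\rceil$, and let
\[
\lambda_j=\frac{2^j\delta}{D},\qquad \theta_j=\frac{\eta\lambda_j}{2},\qquad
T_j=\Big\lceil\frac{2(j+6)}{\theta_j}\Big\rceil,\qquad
W_0^2=\eps^2+\frac{N_1+(1+N_2)\kappa\eps^2/H^3}{N_2}.
\]
Note that $\lambda_{H-1}<L\le\lambda_H$. For a given cap $W$, put
\[
\sigma^2=3N_1+48N_2W^2,\qquad
\bar b_j=\frac{2\cdot10^4\,\theta_jH^2\sigma^2}{\delta^2},\qquad
b_{j,t}=\big\lceil52N_2+\bar b_j(1-\theta_j/2)^{T_j-t}\big\rceil .
\]

\medskip
\noindent\textbf{Algorithm 1 (capped stochastic splitting).}
For $W=W_0,2W_0,4W_0,\dots$, run the following trial.
\begin{enumerate}
\item Set $c_0=0$. For $j=0,\dots,H-1$: start from $q=c_j$, apply
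$q\leftarrow\mathrm{Step}(q,c_j,\lambda_j,W,b_{j,t})$ for $t=1,\dots,T_j$, and call
the result $c_{j+1}$.
\item Take one step from $c_H$ with $\lambda=0$ and
$b=\lceil10\sigma^2/\delta^2\rceil$. Keep its certificate.
\item Compute an estimate $\widehat R$ of its residual, replacing $B$ by the mean
of $\lceil320H\sigma^2/\eps^2\rceil$ fresh samples. Stop and return the certificate
if $\widehat R^{1/2}\le3\eps/4$, $\|\sum_iy_i\|\le2W$ and
$\sum_i\|y_i\|^2\le16\ell^2D^2$.
\end{enumerate}

\section{Main Theoretical Results}

\begin{theorem}\label{upper}
Suppose that \eqref{noise} and \eqref{sol} hold and $\kappa\ge1$. With probability
at least $3/4$, Algorithm~1 returns an $\eps$-certificate after $O(\kappa H)$
evaluations of each resolvent and
\[
O\Big((1+N_2)\kappa+H^3\,\frac{N_1+N_2\,\beta(\eps)^2}{\eps^2}\Big)
\]
samples. In particular, the number of samples satisfies~\eqref{bound}.
\end{theorem}

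\paragraph{Proof sketch}
Stage $j$ approximates a proximal step on $\sT$ with weight $\lambda_j$. The exact
proximal points all have residual at most $\eps$, so they lie in $K_W$ once
$W\ge\beta(\eps)$. The inner iterates may have much larger residuals. The cap
ensures that they nevertheless behave as if the variance were the constant
$\sigma^2$. The details are in Appendix~\ref{appupper}.

\paragraph{A lower bound for every collection of regularizers}
Fix maximal monotone operators $\bar A_1,\dots,\bar A_n$ on $\R^{d_0}$, a point
$a^*$, and $w_i^*\in\bar A_i(a^*)$, with
$\|a^*\|^2+\ell^{-2}\sum_i\|w_i^*\|^2\le D^2/4$. For $d>d_0$ let
$A_i(a,\xi)=\bar A_i(a)\times\{0\}$ on $\R^{d_0}\times\R^{d-d_0}$. Consider all
monotone $L$-Lipschitz operators $B$ on $\R^d$ such that
\[
B(a^*,\xi^*)=-\Big(\sum_iw_i^*,\,0\Big)\quad\text{for some }\|\xi^*\|\le D/2 .
\]
These problems satisfy~\eqref{sol}, and they share the same $G$ and $\omega(\eps)$.
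Let $\mathsf T(\eps)$ be the least number of samples with which, in every dimension
$d$, some method returns an $\eps$-certificate with probability at least $3/4$ for
every such $B$ and every oracle satisfying~\eqref{noise}. The method may know the
$A_i$, $a^*$ and $w^*$ completely.

\begin{theorem}\label{lower}
There is an absolute constant $c_*>0$ such that, for $\kappa\ge100$,
\[
\mathsf T(\eps)\ge c_*\Big((1+N_2)\kappa+\frac{N_1+N_2G^2}{\eps^2}\Big).
\]
If $G=0$, then
\[
\mathsf T(\eps)\ge
c_*\Big((1+N_2)\kappa+\frac{N_1+N_2\,\omega(\eps)^2}{\eps^2}\Big),
\]
which matches Theorem~\ref{upper} up to a factor $O(\log^3\kappa)$.
\end{theorem}

\paragraph{Proof sketch}
For the term containing $\omega$, we hide a direction $v$ among the unregularized
variables and couple it to a scalar multiplier $u$. A query reveals one inner
product with $v$, and a multiple of $v$ of size about $\eps|u|/D$. We also couple
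$u$ to the regularized block, which gives $\|B\|\ge\omega|u|/(4D)$. The
regularizers cancel this large force while doing almost no work, so moving the
regularized block cannot replace finding $v$. The oracle, however, scales its noise
by the uncancelled force. Every observation of $v$ thus has signal-to-noise ratio
$O(\eps^2/(N_2\omega^2))$. This part of the proof uses only isotropic Gaussian
noise. The details are in Appendix~\ref{applower}.

\paragraph{One constraint}
In the next theorem the only regularizer is the indicator of $C=\{z:z_1\le0\}$, and
complexities are worst-case over the dimension.

\begin{theorem}\label{one}
Let $N_1=0$ and $N_2\ge1$.
\begin{enumerate}
\item[(a)] Let $\kappa\ge100$, and consider monotone $L$-Lipschitz operators $B$
that have a zero in $C$ of norm at most $D/2$. Finding an $\eps$-certificate with
probability $3/4$ takes $\Theta(N_2\kappa)$ samples for the equation $B(z)=0$, and
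$\Theta(N_2\kappa^2)$ samples for the inclusion $0\in N_C(z)+B(z)$.
\item[(b)] Let $\eps_f\le LD^2/128$, and consider convex $L$-smooth functions $f$
that have an unconstrained minimizer in $C$ of norm at most $D/2$. The oracle
samples $B=\nabla f$. Finding $z\in C$ with $f(z)-\min f\le\eps_f$, with
probability $3/4$, takes $\Theta(N_2LD^2/\eps_f)$ samples.
\item[(c)] Let $T\ge N_2$. For any learning rules of two players, even coordinated
ones, there is a convex-concave zero-sum game on $C$, in dimension $O(T)$, with the
following properties. Its gradient field is $L$-Lipschitz and vanishes at a point
of $C$ of norm $D/2$. Each player observes its own gradient with unbiased noise of
variance at most $N_2$ times the squared norm of that gradient. After $T$ rounds,
the expected regrets against some fixed feasible actions of norm at most $D$ sum to
at least $LD^2\sqrt{N_2T}/400$.
\end{enumerate}
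\end{theorem}

Without the constraint, $O(N_2\sqrt{LD^2/\eps_f})$ samples suffice in
part~(b)~\cite{vbs}, and regret bounded in $T$ is attainable in
part~(c)~\cite{hacm}.

\section{Related Work}

SPS~\cite{sps} extends the double stepsize extragradient method~\cite{dseg} to
problem~\eqref{mono}. Near-optimal residual bounds for additive noise come from
recursive regularization. Allen-Zhu~\cite{az} introduced it for convex
minimization, and Chen and Luo~\cite{rain} adapted it to min-max problems.
Constrained and composite versions with complexity $\widetilde O(\eps^{-2})$ are due
to Alacaoglu~\cite{ala}, Ji, Lan and Zhu~\cite{jlz}, and Lee and
Kim~\cite{leekim}. Our outer loop is of this type, and our factor $\log^3$ is the
one in~\cite{rain,leekim}. We claim no novelty for the additive term, for which
\cite{foster,leekim} prove lower bounds with an extra logarithm. Variance that
grows with the distance from the initial point is studied in~\cite{ak,ka}.

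Fast rates under multiplicative noise are known for unconstrained convex
minimization~\cite{vbs}, cocoercive games~\cite{lin} and variationally stable
games~\cite{hacm}. Woodworth and Srebro~\cite{ws21} show that interpolation alone
does not permit an accelerated rate in the number of samples. Their noise is not
bounded by a multiple of the gradient. Theorem~\ref{one}(b) shows that one
constraint produces the same barrier under strong growth. Vasin and
Gasnikov~\cite{vg} rule out acceleration under deterministic relative errors, which
may be biased.

Several of our tools are classical. Tseng's method~\cite{tseng} already allows a
projection onto a convex set that meets the solution set, and bounding multipliers
is familiar from exact penalty methods. Our contribution there is to use such a
projection to control the variance. The lower bound $(1+N_2)\kappa$ combines a
shift operator, as in~\cite{pr}, with random rotations~\cite{ws16} and Bernoulli
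erasures~\cite{arj}. We have not seen the modulus~\eqref{modulus}, or lower bounds
based on it, in earlier work.

\section{Examples}

Take $n=1$, $w_1^*=0$, $N_1=0$ and $N_2=1$ in the setting of Theorem~\ref{lower}.
Then $\tau=\eps/(L^2D)$, and $\omega(\eps)$ is the largest $\|y\|$ subject to
\begin{equation}\label{n1}
y\in\bar A_1(x),\qquad \|x+\tau y-a^*\|\le D,\qquad
\ip{y}{x-a^*}+\tau\|y\|^2\le\eps D .
\end{equation}
Theorems~\ref{upper} and~\ref{lower} give the following orders. In the last row,
$L$, $D$ and $p$ are fixed and $\eps\to0$.

\begin{center}
\begin{tabular}{lll}
\toprule
Regularizer & $\omega(\eps)$ & $\mathsf T(\eps)$, up to $\log^3\kappa$\\
\midrule
convex and $L$-smooth & at most $\sqrt{LD\eps}$ & $\kappa$\\
convex constraint, $a^*$ on the boundary & $LD$ & $\kappa^2$\\
convex constraint, $a^*$ at depth $r\le D/2$ & $\Theta(\min\{\eps D/r,LD\})$
 & $\kappa+\min\{D/r,\kappa\}^2$\\
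$\mu\|a\|_1$, $a^*=0$ & $\min\{\mu\sqrt{d_0},LD\}$
 & $\kappa+\min\{\mu^2d_0/\eps^2,\kappa^2\}$\\
$|a|^p/p$ on $\R$, $1<p<2$, $a^*=0$ & $\Theta(\eps^{1-1/p})$ & $\eps^{-2/p}$\\
\bottomrule
\end{tabular}
\end{center}

The first row follows from cocoercivity. In the second and fourth rows take
$x=a^*$. In the third, every normal vector satisfies $\ip{y}{x-a^*}\ge r\|y\|$, and
a normal of length $\frac12\min\{\eps D/r,LD\}$ at a nearest boundary point
satisfies~\eqref{n1}. In the last row, $xy=|y|^{p/(p-1)}$.

Theorem~\ref{lower} does need unregularized variables. Suppose that \emph{all}
variables are constrained to a ball of radius $\varrho$ and that $B(z^*)=0$. A
certificate with $R\le\eps^2$ has $\|B(x)+y\|\le2\eps$. Therefore
\[
\frac{\|y\|\,\|x-z^*\|^2}{2\varrho}\le\ip{y}{x-z^*}\le2\eps\|x-z^*\|
\quad\text{and}\quad \|y\|\le2\eps+L\|x-z^*\| .
\]
It follows that $\beta(\eps)^2\le4\eps^2+8L\varrho\eps$. Theorem~\ref{upper} then
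gives complexity $\widetilde O(1/\eps)$, even for a solution on the boundary.

\section{Conclusions and Future Work}

Under the noise model of SPS, the variance at a solution does not determine the
complexity of a regularized problem. What matters is the variance at approximate
solutions, and the modulus $\omega$ describes how large the regularizers allow it
to be. Three questions remain open here: the logarithmic gap between
Theorems~\ref{upper} and~\ref{lower}, the exact dependence on the parameters when
$0<G\ll\omega(\eps)$, and the complexity when there are few unregularized
variables. We have not optimized constants or tested Algorithm~1 numerically.

\begin{thebibliography}{99}\small
\bibitem{ala} A.~Alacaoglu. How to make the gradient mapping small for constrained
stochastic min-max problems and beyond. arXiv:2609.08380, 2026.
\bibitem{ak} A.~Alacaoglu, J.-H.~Kim. Solving stochastic variational inequalities
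without the bounded variance assumption. arXiv:2602.05531, 2026.
\bibitem{az} Z.~Allen-Zhu. How to make the gradients small stochastically: even
faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{arj} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth.
Lower bounds for non-convex stochastic optimization. Math.\ Program., 2023.
\bibitem{bc} H.~Bauschke, P.~Combettes. \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{bac} L.~Brice\~no-Arias, P.~Combettes. A monotone+skew splitting model for
composite monotone inclusions in duality. SIAM J.\ Optim., 2011.
\bibitem{rain} L.~Chen, L.~Luo. Near-optimal algorithms for making the gradient
small in stochastic minimax optimization. JMLR, 2024.
\bibitem{cp} P.~Combettes, J.-C.~Pesquet. Primal-dual splitting algorithm for
solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type
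monotone operators. Set-Valued Var.\ Anal., 2012.
\bibitem{foster} D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan,
B.~Woodworth. The complexity of making the gradient small in stochastic convex
optimization. COLT, 2019.
\bibitem{hacm} Y.-G.~Hsieh, K.~Antonakopoulos, V.~Cevher, P.~Mertikopoulos.
No-regret learning in games with noisy feedback: faster rates and adaptivity via
learning rate separation. NeurIPS, 2022.
\bibitem{dseg} Y.-G.~Hsieh, F.~Iutzeler, J.~Malick, P.~Mertikopoulos. Explore
aggressively, update conservatively: stochastic extragradient methods with variable
stepsize scaling. NeurIPS, 2020.
\bibitem{jlz} Y.~Ji, G.~Lan, J.~Zhu. Computation of strong solutions to stochastic
variational inequalities. arXiv:2609.04188, 2026.
\bibitem{sps} P.~Johnstone, J.~Eckstein, T.~Flynn, S.~Yoo. Stochastic projective
splitting: solving saddle-point problems with multiple regularizers.
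arXiv:2106.13067, 2021.
\bibitem{ka} J.-H.~Kim, A.~Alacaoglu. Improving the last-iterate guarantees of
anytime algorithms for stochastic monotone variational inequalities.
arXiv:2609.15257, 2026.
\bibitem{leekim} S.~Lee, D.~Kim. Accelerated algorithms for stochastic monotone
inclusions with fixed queries. arXiv:2609.35631, 2026.
\bibitem{lin} T.~Lin, Z.~Zhou, P.~Mertikopoulos, M.~Jordan. Finite-time
last-iterate convergence for multi-agent learning in games. ICML, 2020.
\bibitem{pr} J.~Park, E.~Ryu. Exact optimal accelerated complexity for fixed-point
iterations. ICML, 2022.
\bibitem{tseng} P.~Tseng. A modified forward-backward splitting method for maximal
monotone mappings. SIAM J.\ Control Optim., 2000.
\bibitem{vg} A.~Vasin, A.~Gasnikov. Applying potential theory to lower bounds for
gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{vbs} S.~Vaswani, F.~Bach, M.~Schmidt. Fast and faster convergence of SGD
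for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
\bibitem{ws16} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing
composite objectives. NeurIPS, 2016.
\bibitem{ws21} B.~Woodworth, N.~Srebro. An even more optimal stochastic
optimization algorithm: minibatching and interpolation learning. NeurIPS, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lemmod}}\label{appmod}

Translate so that $z^*=0$, and replace $A_i$ by $A_i-w_i^*$ and $B$ by $B-B(z^*)$.
Residuals are unchanged, each multiplier is shifted by $w_i^*$, and now
$0\in A_i(0)$. For a tuple $y=(y_i)$ write $\|y\|^2=\sum_i\|y_i\|^2$.

For any point $z'$ let $x_i'=J_{\tau A_i}(z')$ and
$y_i'=(z'-x_i')/\tau\in A_i(x_i')$. Then $Y(z')=\sum_iy_i'$, and
\[
\ip{Y(z')}{z'}=\sum_i\ip{y_i'}{x_i'}+\tau\|y'\|^2\ge\tau\|y'\|^2 .
\]
Hence an admissible $z'$ satisfies
\begin{equation}\label{witness}
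\|y'\|\le\ell D,\qquad \Big(\sum_i\|x_i'-z'\|^2\Big)^{1/2}\le\eps/\ell .
\end{equation}
In particular $\omega(\eps)\le\sqrt n\,\ell D=LD$.

Now take a certificate arising in the definition of $\beta(\eps)$. In the shifted
variables, put $\chi_i=x_i-z$ and $w=\sum_iy_i$. Then
\[
\|z\|\le2D,\qquad\|y\|\le2\ell D,\qquad\|\chi\|\le\eps/\ell,\qquad
\|B(z)+w\|\le\eps .
\]
Monotonicity of $B$ gives $\ip wz\le2\eps D$. We must show that
$\|w\|\le7\omega(\eps)+7\eps$.

Let $\lambda=\eps/D$. Since $Y$ is maximal monotone, there is a $z'$ with
$Y(z')+\lambda z'=w/7$. By monotonicity of the $A_i$,
\begin{align*}
0&\le\sum_i\ip{x_i'-x_i}{y_i'-y_i}
=\ip{z'-z}{-\tfrac67w-\lambda z'}-\ip{\tau y'+\chi}{y'-y}\\
&\le-\tfrac67\ip{z'}{w}+2\eps D+\frac{\lambda\|z\|^2}{4}
+\frac{\|\tau y+\chi\|^2}{4\tau}
\le-\tfrac67\ip{z'}{w}+\tfrac{21}{4}\eps D .
\end{align*}
Therefore
\[
\ip{Y(z')}{z'}+\lambda\|z'\|^2=\tfrac17\ip{w}{z'}\le\eps D .
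\]
Both terms on the left are nonnegative, so $z'$ is admissible. Thus
$\|w\|/7\le\|Y(z')\|+\lambda\|z'\|\le\omega(\eps)+\eps$. \qed

\section{Proof of Theorem~\ref{upper}}\label{appupper}

\subsection{The Key Recursion}

\begin{lemma}\label{lemstep}
Let $0\le\lambda\le L$, $b\ge52N_2$ and $q\in K_W$. Suppose that $q^\circ\in K_W$
satisfies $0\in\sT(q^\circ)+\lambda(q^\circ-c)$ and $\lambda\|q^\circ-c\|\le W$.
Then, conditionally on the past, the step~\eqref{step} satisfies
\[
\E\|q^+-q^\circ\|^2\le\Big(1-\frac{\eta\lambda}{2}\Big)\|q-q^\circ\|^2
-\frac12\E\|q-\bar q\|^2+\frac{\eta^2\sigma^2}{b}.
\]
\end{lemma}

\begin{proof}
Let $F=\sB+\lambda(\cdot-c)$, which is $3L$-Lipschitz. Write $g=F(q)+e$ and
$\bar g=F(\bar q)+\bar e$. Put
\[
\pi=\frac{q-\bar q}{\eta},\qquad P^2=\E\|\pi\|^2,\qquad\Delta=\|q-q^\circ\| .
\]
By the definition of the resolvent,
\begin{equation}\label{defh}
h:=\pi+F(\bar q)-F(q)-e\in(\sA+F)(\bar q).
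\end{equation}
The point projected in~\eqref{step} equals $q-\eta h-\eta\bar e$. The projection
does not increase the distance to $q^\circ$, and $\bar e$ has mean zero given $e$.
Expanding the square gives
\[
\E\|q^+-q^\circ\|^2\le\Delta^2-2\eta\,\E\ip{h}{\bar q-q^\circ}
+\eta^2\,\E\big[\|h-\pi\|^2-\|\pi\|^2+\|\bar e\|^2\big].
\]
Strong monotonicity of $\sA+F$ and the Lipschitz bound on $F$ give
\[
\ip{h}{\bar q-q^\circ}\ge\lambda\|\bar q-q^\circ\|^2
\ge\tfrac\lambda2\Delta^2-\lambda\eta^2\|\pi\|^2,
\qquad \|h-\pi\|^2\le\tfrac18\|\pi\|^2+2\|e\|^2 .
\]
Since $2\eta\lambda\le1/8$, we obtain
\begin{equation}\label{pre}
\E\|q^+-q^\circ\|^2\le(1-\eta\lambda)\Delta^2-\tfrac34\eta^2P^2
+\eta^2\big(2\E\|e\|^2+\E\|\bar e\|^2\big).
\end{equation}

It remains to bound the noise. The first block of $\pi$ equals that of $g$. Its
mean is $B(z)+\ell\sum_is_i+\lambda(z-c_z)$, where $c_z$ is the first block of $c$,
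and this mean has norm at most $P$. Since $q\in K_W$ and
$\lambda\|q-c\|\le\lambda\Delta+W$,
\begin{equation}\label{Bsize}
\|B(z)\|\le P+2W+\lambda\Delta .
\end{equation}
Hence $\|B(z)\|^2\le3P^2+12W^2+3\lambda^2\Delta^2$. Also
$\|B(\bar z)\|\le\|B(z)\|+\|\pi\|/16$, so
$\E\|B(\bar z)\|^2\le7P^2+24W^2+6\lambda^2\Delta^2$. By~\eqref{noise},
\[
2\E\|e\|^2+\E\|\bar e\|^2
\le\frac{\sigma^2+13N_2P^2+12N_2\lambda^2\Delta^2}{b}
\le\frac{\sigma^2}{b}+\frac{P^2}{4}+\frac{\lambda^2\Delta^2}{4}.
\]
Substitute this into~\eqref{pre} and use $\eta^2\lambda^2/4\le\eta\lambda/2$.
\end{proof}

When $\lambda=0$, the certificate of the step has $R=\|h\|^2$, and~\eqref{defh}
gives
\begin{equation}\label{hsize}
\|h\|\le\tfrac98\|\pi\|+\|e\| .
\end{equation}

\subsection{The Proximal Stages}

Consider a trial with $W\ge\beta(\eps)$, and recall that $W\ge\eps$. For
$0\le j<H$ define
\[
q_j^\circ=J_{\sT/\lambda_j}(c_j),\qquad
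\zeta_j=\lambda_j(c_j-q_j^\circ)\in\sT(q_j^\circ),\qquad
\Delta_j=\|c_{j+1}-q_j^\circ\| .
\]
The properties of resolvents and Yosida approximations give
\begin{align*}
\|\zeta_0\|&\le\delta, &
\|\zeta_{j+1}\|&\le\|\zeta_j\|+\lambda_{j+1}\Delta_j,\\
\|q_0^\circ-q^*\|&\le D, &
\|q_{j+1}^\circ-q^*\|&\le\|q_j^\circ-q^*\|+\Delta_j .
\end{align*}
Let $E_j$ be the event $\sum_{i<j}\lambda_{i+1}\Delta_i\le\delta$. It is determined
before stage $j$, and on it
\[
\|\zeta_j\|\le2\delta,\qquad\|q_j^\circ-q^*\|\le D+\delta/\lambda_1=\tfrac32D .
\]
By the definition of $\beta(\eps)$, we then have $q_j^\circ\in K_W$. So
Lemma~\ref{lemstep} applies throughout stage $j$.

The stage starts at distance at most $2\delta/\lambda_j$ from $q_j^\circ$. Since
$1-\theta_j\le(1-\theta_j/2)^2$, we have
$\sum_t(1-\theta_j)^{T_j-t}/b_{j,t}\le2/(\bar b_j\theta_j)$. Unrolling the
recursion on $E_j$ yields
\[
\lambda_{j+1}^2\,\E[\Delta_j^2\mid\text{past}]
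\le16\delta^2\exp(-\theta_jT_j)+\frac{32\theta_j\sigma^2}{\bar b_j}
\le\big(4\delta\exp(-j-6)\big)^2+\Big(\frac{\delta}{25H}\Big)^2 .
\]
Consequently
\[
\E\sum_{j<H}\mathbf 1_{E_j}\lambda_{j+1}\Delta_j\le0.06\,\delta .
\]
If $E_H$ fails, the sum inside this expectation exceeds $\delta$. By Markov's
inequality, $E_H$ has probability at least $0.94$.

\subsection{The Final Step}

Assume $E_H$, and write $q^\circ=q_{H-1}^\circ$ and $\zeta=\zeta_{H-1}$. Then
$L\|c_H-q^\circ\|\le\delta$. At the first block of $c_H$, the norm of $B$ is at
most $W+3\delta\le2W$. The first batch error of the final step therefore satisfies
$\|e\|\le2\delta$ with probability at least $39/40$.

Assume this too. Since $q^\circ=J_{\eta\sA}(q^\circ-\eta\sB(q^\circ)+\eta\zeta)$,
nonexpansiveness gives
\[
L\|\bar q-q^\circ\|\le\tfrac98L\|c_H-q^\circ\|+\tfrac1{16}(\|e\|+\|\zeta\|)
\le\tfrac{11}8\delta .
\]
Thus $\|\pi\|\le38\delta$, and~\eqref{hsize} gives $\|h\|\le45\delta<\eps/2$. We
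also have $\|\bar q\|\le3D$ and $\|\ell\sum_i\bar s_i\|\le2W$. So, with probability
at least $0.9$, the trial produces a certificate with $R^{1/2}\le\eps/2$ that
passes both multiplier checks.

\subsection{Finishing the Proof}

Consider any trial whose certificate passes the multiplier checks. Let
$r=\max\{R^{1/2},\eps\}$, so that $\|B(\bar z)\|\le2W+r$. The error $e$ of the test
batch satisfies $\E\|e\|^2\le r^2/(320H)$. Hence $\|e\|\le r/4$ except with
probability $1/(20H)$. Since $|\widehat R^{1/2}-R^{1/2}|\le\|e\|$, the test then
accepts if $R^{1/2}\le\eps/2$ and rejects if $R^{1/2}>\eps$.

Because $W_0\ge\eps$ and $\beta(\eps)\le3\kappa\eps$, the first trial with
$W\ge\beta(\eps)$ is among the first $H$ trials. With probability at least
$0.9-0.05$, the algorithm stops by the end of that trial and returns an
$\eps$-certificate.

Each trial takes $1+\sum_jT_j=O(\kappa)$ steps, which proves the bound on
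resolvent evaluations. Since
$\sum_tb_{j,t}\le(1+52N_2)T_j+2\bar b_j/\theta_j$, a trial uses
\[
O\big((1+N_2)\kappa+H^3\sigma^2/\eps^2\big)=O(H^3N_2W^2/\eps^2)
\]
samples, by the choice of $W_0$. These bounds grow geometrically, and the last cap
is at most $\max\{W_0,2\beta(\eps)\}$. Summing them and using $H^3=O(\kappa)$ gives
the stated bound. Lemma~\ref{lemmod} then gives~\eqref{bound}. \qed

\section{Proof of Theorem~\ref{lower}}\label{applower}

It suffices to prove the bound for each term separately. Put $\rho=D/2$, and let
$\Pi$ be the projection onto the ball of radius $\rho$ in $\R^m$.

\subsection{Finding a Hidden Direction}

Queries have the form $z=(z',\xi)$ with $\xi\in\R^m$. Say that $\xi$ \emph{finds} a
unit vector $v$ if $\xi\ne0$ and $|\ip v\xi|\ge\|\xi\|/4$.

\begin{lemma}\label{lemhide}
Let $v$ be uniform on the unit sphere of $\R^m$. Suppose that a query $z$ is
answered by a fresh Gaussian vector with mean $\varphi+\psi\cdot(0,v)$ and diagonal
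covariance $\Sigma$, where the vector $\varphi$, the scalar $\psi$ and $\Sigma$
are fixed functions of $(z,\ip v\xi)$. Suppose that the diagonal entries of
$\Sigma$ in the $\xi$-block are at least $\nu^2\psi^2/m$. If $T\le\nu^2/100$ and
$m\ge100(T+3)$, then the output of any method making at most $T$ queries finds $v$
with probability less than $1/3$.
\end{lemma}

\begin{proof}
Give a simulator $T$ vectors $v+\nu g_t$, with independent $g_t\sim N(0,I/m)$, and
allow it $T$ adaptively chosen exact inner products with $v$. To answer the $t$th
query, it measures $\ip v\xi$ and computes $\varphi$, $\psi$ and $\Sigma$. It then
returns $\varphi+\psi\cdot(0,v+\nu g_t)$ plus independent Gaussian noise that
brings the covariance up to $\Sigma$. The answers have the correct law, so it
suffices to bound the success probability of the simulator.

The mean $\bar v=v+(\nu/\sqrt T)g$ of the given vectors, with $g\sim N(0,I/m)$, is
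a sufficient statistic for $v$. Let $e_0=\bar v/\|\bar v\|$. The component of
$\bar v$ along $v$ has second moment $1+\nu^2/(Tm)$. The orthogonal component is
independent of it, and its squared norm is distributed as $\nu^2\chi^2_{m-1}/(Tm)$.
Since $\E[1/\chi^2_{m-1}]=1/(m-3)$,
\[
\E\ip v{e_0}^2\le\Big(\frac T{\nu^2}+\frac1m\Big)\frac m{m-3}.
\]
If $T=0$, this holds for any fixed unit vector $e_0$.

The posterior density of $v$ depends only on $\ip v{e_0}$; reveal this number as
well. Orthonormalize the $T$ measurement directions, followed by the output, to
obtain $e_1,\dots,e_{T+1}$. If a direction lies in the span of its predecessors,
use an arbitrary new one. Given the first $k$ coordinates of $v$ in this basis, the
remainder of $v$ is uniform on a sphere of radius at most one in a space of
dimension $m-k$. So $\E\ip v{e_k}^2\le1/(m-T-1)$ for $1\le k\le T+1$.

The projection of $v$ onto the span of $e_0,\dots,e_{T+1}$ therefore has expected
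squared norm at most $0.0203$. If the output finds $v$, that squared norm is at
least $1/16$. Markov's inequality completes the proof.
\end{proof}

\subsection{The Term $N_2\omega^2/\eps^2$}\label{appomega}

Let $G=0$ and write $\omega=\omega(\eps)$. We may assume $\omega\ge4\eps$, since
otherwise this term is at most $(1+N_2)\kappa$. Shift as in
Appendix~\ref{appmod}, so that $a^*=0$ and $0\in\bar A_i(0)$. Because
$\sum_iw_i^*=0$, the sum of the multipliers is unchanged.

\paragraph{The instance}
Let $\bar a\in\R^{d_0}$ attain the maximum in~\eqref{modulus}, with associated
pairs $(\bar x_i,\bar y_i)$. Write $\sum_i\bar y_i=\omega\hat w$ with
$\|\hat w\|=1$. Decompose $a=\alpha\hat w+a^\perp$ with $a^\perp\perp\hat w$, and
similarly $\bar a$. Admissibility gives $\omega\bar\alpha\le\eps D$ and
$\|\bar a^\perp\|\le D$. Put
\[
k=\frac{\omega}{4D}\le\frac L4,\qquad\gamma=\frac{32\eps}D\le\frac L2,\qquad
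\lambda=\frac\eps D\le\frac L4 .
\]
For a unit vector $v\in\R^m$, define $B$ at
$(a,u,\xi)\in\R^{d_0}\times\R\times\R^m$ by
\begin{equation}\label{hard}
B_a=-ku\hat w+\lambda a^\perp,\qquad
B_u=k\alpha+\gamma(\ip v\xi-\rho),\qquad
B_\xi=-\gamma uv+\tfrac L4(\xi-\Pi\xi).
\end{equation}
This is the sum of a constant, a skew linear map of norm at most $k+\gamma$, and
the gradient of a convex $L/4$-smooth function. So $B$ is monotone and
$L$-Lipschitz. It vanishes at $(0,0,\rho v)$, and hence belongs to the class.

\paragraph{Every $\eps$-certificate finds $v$}
The multipliers vanish outside the $a$-block. An $\eps$-certificate at $(a,u,\xi)$
therefore has $|B_u|\le\eps$, $\|B_\xi\|\le\eps$ and $\|r\|\le\eps$, where
$r=B_a+\sum_iy_i$.

Suppose first that $\gamma|u|\ge2\eps$. The vector $\frac L4(\xi-\Pi\xi)$ is a
multiple of $\xi$ and lies within $\gamma|u|/2$ of $\gamma uv$. So $\xi$ is nonzero
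and makes an angle of at most $30^\circ$ with $v$ or $-v$. Thus $\xi$ finds $v$.

Suppose now that $\gamma|u|<2\eps$. Then $k|u|\le\omega/64$ and
$\|\xi\|\le\rho+12\eps/L\le D$. By \eqref{cert}, \eqref{witness} and the bound on
$w^*$, the shifted multipliers satisfy $\|y-\bar y\|\le(4+\frac12+1)\ell D$. The
tuples $(x_i-a)$ and $(\bar x_i-\bar a)$, taken in the $a$-block, each have norm at
most $\eps/\ell$. Summing the inequalities $\ip{x_i-\bar x_i}{y_i-\bar y_i}\ge0$
gives
\[
-11\eps D\le\Big\langle a-\bar a,\ \sum_iy_i-\omega\hat w\Big\rangle
=\ip{a-\bar a}{\,r-(\omega-ku)\hat w-\lambda a^\perp}.
\]
With $t=\|a^\perp-\bar a^\perp\|$, this implies
\[
(\omega-ku)(\alpha-\bar\alpha)
\le11\eps D+\eps|\alpha-\bar\alpha|+2\eps t-\lambda t^2
\le12\eps D+\eps|\alpha-\bar\alpha| .
\]
Since $\omega-ku-\eps\ge\omega/2$, we get $\omega(\alpha-\bar\alpha)\le24\eps D$.
Hence $k\alpha\le25\eps/4\le7\eps$. Now $B_u\ge-\eps$ forces
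\[
\ip v\xi\ge\rho-8\eps/\gamma=D/4 .
\]
As $\|\xi\|\le D$, the vector $\xi$ again finds $v$.

\paragraph{The oracle}
Take $m\ge d_0+1$, so that $d=d_0+1+m\le2m$. Answer a query by
\begin{equation}\label{gauss}
B(z)+\sqrt{N_2/d}\,\|B(z)\|\,g,\qquad g\sim N(0,I_d).
\end{equation}
This oracle satisfies~\eqref{noise}. Since $\|v\|=1$ and $\xi-\Pi\xi$ is a multiple
of $\xi$, the norm $\|B(z)\|$ is a function of $(z,\ip v\xi)$. Moreover
$\|B(z)\|\ge\|B_a\|\ge k|u|$ at every point. So Lemma~\ref{lemhide} applies with
\[
\psi=-\gamma u,\qquad
\nu^2=\frac{N_2k^2}{2\gamma^2}=\frac{N_2\omega^2}{2^{15}\eps^2}.
\]
Taking also $m\ge\nu^2+300$ shows that $\mathsf T(\eps)>\nu^2/100$.

\subsection{The Term $(N_1+N_2G^2)/\eps^2$}

Use the original, unshifted variables, and let
\[
B(a,\xi)=\Big(-\sum_iw_i^*,\ \frac{4\eps}D(\xi-\rho v)\Big).
\]
Then $\|B\|\ge G$ everywhere. So~\eqref{noise} permits Gaussian noise of variance
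$(N_1+N_2G^2)/m$ in each coordinate of the $\xi$-block. An $\eps$-certificate has
$\|\xi-\rho v\|\le\rho/2$, and thus finds $v$. Apply Lemma~\ref{lemhide} with
$\psi=-2\eps$ and $\nu^2=(N_1+N_2G^2)/(4\eps^2)$.

\subsection{The Term $(1+N_2)\kappa$}

Let $M=\lfloor\kappa/16\rfloor$, $h=\rho/\sqrt M$ and $h_0=h/(4M)$. Let $\phi$ be
soft thresholding at level $h_0$, and let $\Pi'$ be the projection onto the ball of
radius $D$. For uniformly random orthonormal vectors $v_1,\dots,v_M\in\R^m$, put
\[
U(\xi)=hv_1+\sum_{j<M}\phi(\ip{v_j}{\Pi'\xi})\,v_{j+1},\qquad
B(a,\xi)=\Big(-\sum_iw_i^*,\ \tfrac L2(\xi-U(\xi))\Big).
\]
The map $U$ is nonexpansive, so $B$ is monotone and $L$-Lipschitz. The vector with
coordinates $h,\phi(h),\phi(\phi(h)),\dots$ along $v_1,\dots,v_M$ is a fixed point
of $U$ of norm at most $\rho$. So $B$ belongs to the class.

At an $\eps$-certificate, $r=\xi-U(\xi)$ has norm at most $2\eps/L\le\rho/(4M)$.
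Hence $\sum_j|\ip{v_j}r|\le h/4$. By induction $|\ip{v_j}\xi|\le5h/4$ for all $j$,
so $\|\xi\|\le5\rho/4+\|r\|\le D$ and $\Pi'\xi=\xi$. Using $\phi(t)\ge t-h_0$ along
the chain gives
\begin{equation}\label{last}
\ip{v_M}{\Pi'\xi}\ge h-h/4-Mh_0=h/2>h_0 .
\end{equation}

Consider a method making $M-1$ exact evaluations at $\xi^1,\dots,\xi^{M-1}$, with
output $\xi^M$. Compare it with a run in which the $t$th evaluation keeps only the
terms $j<t$ of the sum defining $U$. In that run, $\xi^t$ depends only on
$v_1,\dots,v_{t-1}$ and the method's own randomness. For $j\ge t$, Chebyshev's
inequality gives
\[
\Pr\big(|\ip{v_j}{\Pi'\xi^t}|>h_0\big)\le\frac{D^2}{(m-M)h_0^2}.
\]
For large $m$, none of these at most $M^2$ events occurs, except with probability
$1/4$. If none occurs, the two runs coincide and~\eqref{last} fails.

Finally, let the oracle return $(1+N_2)B(z)$ with probability $1/(1+N_2)$, and zero
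otherwise. Its variance is $N_2\|B(z)\|^2$, and the erasures can be regarded as
part of the method's randomness. If $T\le(1+N_2)M/4$, then with probability at
least $3/4$ fewer than $M$ of the $T$ calls escape erasure. The success probability
is then at most $1/2$. Hence $\mathsf T(\eps)>(1+N_2)M/4$. \qed

\section{Proof of Theorem~\ref{one}}

\subsection{Part (a)}

Without the constraint, $G=\omega=0$, and Theorems~\ref{upper} and~\ref{lower} give
$\Theta(N_2\kappa)$. With the constraint, apply Theorem~\ref{lower} with $d_0=1$,
$\bar A_1=N_{(-\infty,0]}$ and $a^*=w_1^*=0$. The point $a=\eps/L$ is admissible
and has $Y(a)=LD$. This gives the lower bound $c_*N_2\kappa^2$.

For an upper bound without logarithms, run $T=\lceil10^5\kappa^2\rceil$
steps~\eqref{step} from $q=0$, with $\lambda=0$, $W=0$ and $b=\lceil52N_2\rceil$.
Return the certificate of a uniformly random step. Since $B(z^*)=0$, we have
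$q^*\in K_0$, and Lemma~\ref{lemstep} applies with $q^\circ=q^*$ and $\sigma=0$. At
the chosen step it gives
\[
\E\|q-q^*\|^2\le D^2,\qquad\E\|q-\bar q\|^2\le2D^2/T .
\]
At each step, \eqref{Bsize} gives $\E\|e\|^2\le P^2/52$, so~\eqref{hsize} gives
$\E\|h\|^2\le3P^2$. Thus $\E R\le1536L^2D^2/T$. By Markov's inequality, the bounds
$\|q-q^*\|\le5D/2$, $\|q-\bar q\|\le D/2$ and $R\le\eps^2$ hold together with
probability at least $0.8$. They imply $\|\bar q\|\le4D$, and hence~\eqref{cert}.

\subsection{Part (b)}

Let $\gamma=8\sqrt{\eps_f/(LD^2)}$, so that $\gamma^2\le1/2$. On $\R\times\R^m$,
with the constraint $\alpha\le0$, let
\[
f(\alpha,\xi)=\tfrac L4t^2+\tfrac L8\|\xi-\Pi\xi\|^2,
\qquad\text{where } t=\alpha+\gamma(\ip v\xi-\rho).
\]
This function is convex and $L$-smooth, with minimum value $0$ at $(0,\rho v)$. A
feasible point with $f\le\eps_f$ has $|t|\le2\sqrt{\eps_f/L}$ and $\|\xi\|\le D$.
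Since $\alpha\le0$, it has $\ip v\xi\ge D/4$, so $\xi$ finds $v$.

The coefficient of $v$ in $\nabla f$ is $\psi=\gamma Lt/2$, and
$\|\nabla f\|\ge|\partial_\alpha f|=L|t|/2$. With the oracle~\eqref{gauss},
Lemma~\ref{lemhide} applies with $\nu^2=N_2/(2\gamma^2)$. So more than
$N_2LD^2/(12800\,\eps_f)$ samples are needed.

Conversely, smoothness and convexity give
$\ip{\nabla f(z)}{z-z^*}\ge f(z)-\min f+\|\nabla f(z)\|^2/(2L)$. Projected SGD with
stepsize $\eta'=1/(L(1+N_2))$ therefore satisfies
\[
\E\|z^+-z^*\|^2\le\|z-z^*\|^2-2\eta'(f(z)-\min f).
\]
The average of $T$ iterates has expected error at most $(1+N_2)LD^2/(2T)$, and
Markov's inequality gives the upper bound.

\subsection{Part (c)}

Let $m=100(T+3)$, $k=L/4$ and $\gamma=k\sqrt{N_2/(200T)}\le L/56$. The minimizing
player chooses $x=(\alpha,\xi)$ with $\alpha\le0$, the maximizing player chooses
$u\in\R$, and the payoff is
\[
\Phi(x,u)=-u\big(k\alpha+\gamma(\ip v\xi-\rho)\big)+\tfrac L8\|\xi-\Pi\xi\|^2 .
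\]
The gradient field has the form~\eqref{hard} with $d_0=1$. It is $L$-Lipschitz and
vanishes at $x^*=(0,\rho v)$, $u=0$. Give the maximizing player exact feedback.
Give the minimizing player the oracle~\eqref{gauss}, applied to its own gradient in
$\R^{m+1}$. That gradient has norm at least $k|u|$, so Lemma~\ref{lemhide} applies
with $\nu^2=N_2k^2/(2\gamma^2)=100T$.

Use the comparators $x^*$ and $u=D$. Since $\Phi(x^*,\cdot)=0$, the two regrets sum
to $\sum_t\Phi(x_t,D)$. By convexity this is at least $T\Phi(\bar x,D)$, where
$\bar x=(\bar\alpha,\bar\xi)$ is the average action. With
$s=\|\bar\xi-\Pi\bar\xi\|$, we have $\|\bar\xi\|\le\rho+s$ and
\[
\Phi(\bar x,D)\ge\gamma D(\rho-\ip v{\bar\xi})+\tfrac L8s^2 .
\]
The right side is always at least
$-\gamma Ds+Ls^2/8\ge-2\gamma^2D^2/L\ge-\gamma D^2/28$. If $\bar\xi$ does not find
$v$, it is at least
\[
\gamma D\,\frac{3\rho-s}{4}+\frac L8s^2
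\ge\gamma D^2\Big(\frac38-\frac{\gamma}{8L}\Big)\ge\frac{\gamma D^2}4 .
\]
The latter case has probability at least $2/3$. Averaged over $v$, the expected sum
of regrets is therefore at least
\[
T\gamma D^2\Big(\frac16-\frac1{84}\Big)\ge\frac{LD^2\sqrt{N_2T}}{400},
\]
so the same bound holds for some fixed $v$. \qed

\end{document}
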